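\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\SOL}{\mathcal{S}}
\newcommand{\Ad}{\mathbf{a}^{\dagger}}
\newcommand{\ad}{a^{\dagger}}
\newcommand{\ac}{\mathbf{a}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\pNE}{\mathrm{pNE}}
\newcommand{\sNE}{\mathrm{sNE}}
\newcommand{\sDSE}{\mathrm{sDSE}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\CCE}{\mathrm{CCE}}

\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{prop}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{df}[thm]{Definition}{\bfseries}{\rmfamily}
\spnewtheorem{rmk}[thm]{Remark}{\itshape}{\rmfamily}

\begin{document}
\title{Changing the Game on a Fixed Budget: Unique Pure Equilibria with Seven Actions per Player}
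\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Changing the Game on a Fixed Budget}
\institute{}
\maketitle

\begin{abstract}
We ask when a designer with discrete rewards can make a pure target the unique Nash equilibrium of an $n$-player game, if the total reward must be the same at every action profile. When each player has at least seven actions, we answer this for every nonempty finite set of admissible reward vectors that is closed under permuting the players. The target can be installed unless the set consists of the permutations of one prize list with at most one prize below the top. In particular, for every $n\geq3$ there is a winner-take-all game whose only Nash equilibrium is pure. This refutes a conjecture of Brandt, Fischer, Harrenstein and Shoham.
\end{abstract}

\section{Introduction}

A tournament organizer has one trophy. She may write any rule that maps the competitors' actions to a winner, but she must award the trophy, she cannot split it, and she has nothing else to offer. Can she make a joint action of her choice the only Nash equilibrium?

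The question comes from the game changer problem of Han, Wu, Cheng and Zhu~\cite{han}, in which a designer installs a pure target as the unique equilibrium using rewards from a finite set $\Omega$. They obtain the feasibility conditions $|\Omega|\geq3$ for two-player zero-sum games and $|\Omega|\geq2$ for $n$-player general-sum games. Their general-sum construction pays more in total when more players comply. An administrator who distributes a fixed budget among $n$ agents faces the remaining case, the $n$-player zero-sum game.

One would expect three levels to be necessary there too. With two levels and a fixed total, some player receives the lower reward at the target. That player loses nothing by deviating, so the target cannot be a strict equilibrium, and both constructions of~\cite{han} rest on strictness. With one trophy, all players but one are indifferent among all of their actions.

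We show that this expectation is wrong. A deviation need not be punished directly. It is enough that it provokes further deviations which can never settle into an equilibrium.

Our contributions are as follows.
\begin{itemize}
\item For every $n\geq3$ we construct a deterministic winner-take-all game, with at most seven actions per player, whose only Nash equilibrium is pure (Theorem~\ref{thm:wta}).
\item We give a necessary and sufficient feasibility condition for every finite, permutation-closed set of reward vectors with a common sum, when each player has at least seven actions (Theorem~\ref{thm:main}). For a fixed list of prizes, the condition is that at least two prizes are smaller than the top prize.
\item We show that the solution concepts separate. In zero-sum games with $n\geq3$ players and at least seven actions each, the least number of reward levels is two for a unique Nash equilibrium, and three for a unique correlated or coarse correlated equilibrium. With two players it is three for all of them (Corollary~\ref{cor:levels}).
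\end{itemize}

\section{Related Work}

The model is that of~\cite{han}. Wu et al.~\cite{wu} characterize the targets that can be installed in two-player zero-sum games with continuous rewards. Ma, Wu and Zhu~\cite{ma} redesign $n$-player games so that the target is dominant, which fixed prizes do not allow. In implementation theory, it is well known that finite mechanisms designed to remove unwanted pure equilibria may retain unwanted mixed ones~\cite{jackson}. Excluding mixed equilibria is also the main difficulty here.

The closest work is that of Brandt, Fischer, Harrenstein and Shoham on ranking games~\cite{bfhs}; see also~\cite{bfs}. They observe that losers are indifferent at a pure equilibrium, and conjecture that every single-winner game has an equilibrium that is not pure. They prove this for two players, for $2\times2\times2$ games, and for games in which two players have positive security levels. They also show by a four-player example that it fails for general ranking games.\footnote{These statements from~\cite{bfhs} are paraphrased from memory. None of our proofs uses them.} We know of no earlier counterexample with a single winner, and of no characterization of the prize lists that admit a unique pure equilibrium.

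A unique Nash equilibrium of a two-player game is quasi-strict, meaning that every pure best response is played~\cite{jansen}. Viossat~\cite{viossat} proves the same for a unique correlated equilibrium with any number of players. He also presents a three-player game with rewards in $\{0,1\}$ whose unique Nash equilibrium is pure and not strict. That example, due to Solan and adapted from~\cite{ftv}, is not constant-sum, but the idea of a cycle of incentives comes from it. We remove randomness from our games by the jointly controlled lotteries of Aumann, Maschler and Stearns~\cite{ams}.

\section{Problem Setup}

There are $n\geq2$ players with finite action sets $\Ac_i$, each of size at least two, and a target $\Ad\in\Ac=\Ac_1\times\dots\times\Ac_n$. Player $i$ \emph{complies} by playing $\ad_i$ and otherwise \emph{deviates}. A game is a function $\RR:\Ac\to\mathbb{R}^n$.

\begin{df}[Menu]
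A menu is a nonempty finite set $W\subset\mathbb{R}^n$ that is closed under permuting coordinates and whose vectors all have the same sum.
\end{df}

There are two main examples. The first is
\[
W(\Omega,c)=\Big\{w\in\Omega^n:\sum_i w_i=c\Big\},
\]
when this set is nonempty. Taking $c=0$ gives the zero-sum games with rewards in $\Omega$. The second is the set $\Pi(w)$ of all permutations of a \emph{prize list} $w$. A game with values in $\Pi(1,0,\dots,0)$ is \emph{winner-take-all}.

As in~\cite{han}, the solution concept $\SOL$ may be Nash equilibrium in mixed strategies ($\NE$), pure or strict Nash equilibrium ($\pNE$, $\sNE$), strict dominant strategy equilibrium ($\sDSE$), or correlated or coarse correlated equilibrium ($\CE$, $\CCE$). We call $W$ \emph{feasible} for $\SOL$ if some game $\RR$ satisfies
\[
\SOL(\RR)=\{\Ad\}\qquad\text{and}\qquad \RR(\ac)\in W\quad\forall\,\ac\in\Ac .
\]

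\begin{df}[Degenerate Menu]
A menu is degenerate if it equals $\Pi(h,\dots,h,\ell)$ for some $h\geq\ell$.
\end{df}

\begin{prop}[Infeasibility]\label{prop:nec}
A degenerate menu is feasible for neither $\pNE$ nor $\NE$.
\end{prop}
\begin{proof}
If $h=\ell$, every profile is an equilibrium. Otherwise, suppose $\Ad$ is an equilibrium, let $i$ be the player who receives $\ell$ there, and take $a_i\neq\ad_i$. Every action of player $i$ earns $\ell$ against $\ad_{-i}$. At $(a_i,\ad_{-i})$, all other players therefore receive the highest reward $h$. This profile is a second pure equilibrium.\qed
\end{proof}

We will show that, with seven actions per player, there is no other obstruction. In the constructions the target action is labeled $0$. Since every finite game has a Nash equilibrium~\cite{nash}, it suffices to exclude all equilibria other than the target.

\section{Game Changer on Winner-Take-All Games}

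We first allow the winner to be drawn by a lottery, so that a player's reward is the probability of winning. The actions of these auxiliary games are called \emph{moves}. We solve the three-player case, add the other players by induction, and then remove the lotteries.

\subsection{Three Players}

Players $1,2,3$ have moves $a_1,a_2,a_3\in\{0,1,2\}$. The following tables name the winner. Player $2$ chooses the row and player $3$ the column.
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
a_1=0&\;0\;&\;1\;&\;2\;\\\hline
0&1&1&2\\
1&1&1&F\\
2&3&F&1
\end{array}
\qquad
\begin{array}{c|ccc}
a_1=1&\;0\;&\;1\;&\;2\;\\\hline
0&1&2&2\\
1&B_2&2&2\\
2&1&1&2
\end{array}
\qquad
\begin{array}{c|ccc}
a_1=2&\;0\;&\;1\;&\;2\;\\\hline
0&1&B_3&1\\
1&3&3&1\\
2&3&3&3
\end{array}
\end{equation}
The \emph{fair} lottery $F$ selects players $2$ and $3$ with probability $1/2$ each. The \emph{biased} lottery $B_j$ selects player $j$ with probability $1/3$ and player $1$ with probability $2/3$.

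Near the target, the six deviations provoke one another in a cycle. Move $1$ of player $1$ invites move $1$ of player $2$, which invites move $2$ of player $3$, which invites move $2$ of player $1$. The other half of the cycle is the mirror image.

The induction needs a perturbed version of this game. For $\eta\in[0,1]$, let $T_\eta$ be the game~\eqref{eq:table}, except that cell $(0,0,0)$ is won by player $2$ with probability $\eta$ and by player $1$ otherwise. Write $x,y,z$ for the mixed strategies of players $1,2,3$.

\begin{lem}[Equilibria of $T_\eta$]\label{lem:core}
Let $(x,y,z)$ be a Nash equilibrium of $T_\eta$.
\begin{enumerate}
\item[(a)] If $\eta=0$, then $x_0=y_0=z_0=1$.
\item[(b)] If $\eta>0$, then $x_2$, $y_2$, $z_0$ and $z_1$ are all positive.
\end{enumerate}
\end{lem}
\begin{proof}
The three moves of player $1$ earn
\begin{align*}
U_0&=(1-y_2)(1-z_2)+y_2z_2-\eta y_0z_0,\\
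U_1&=z_0(1-y_1/3)+y_2z_1,\\
U_2&=y_0(1-z_1/3)+y_1z_2.
\end{align*}
Let $g_k$ and $h_k$ be the gains of players $2$ and $3$ from using move $k$ instead of move $0$. Then $g_0=h_0=0$ and
\begin{align*}
g_1&=x_1z_0/3-x_0(z_2/2+\eta z_0),& h_1&=x_2y_0/3-x_0y_2/2,\\
g_2&=x_0(z_1/2-z_2-\eta z_0)-x_1z_1,& h_2&=x_0(y_1/2-y_2)-x_2y_1.
\end{align*}
A move played with positive probability maximizes the corresponding $U_k$, $g_k$ or $h_k$. The \emph{mirror map} exchanges players $2$ and $3$, and exchanges moves $1$ and $2$ of player $1$. It is a symmetry of $T_0$.

\medskip\noindent\emph{Step 1: $x_0>0$.}
First, $\max_kU_k>0$. Indeed, $z_0>0$ gives $U_1>0$, and $y_0>0$ gives $U_2>0$, while $y_0=z_0=0$ gives $U_0+U_1+U_2=1$.

Suppose $x_0=0$ and $x_1>0$, so that $U_1$ is maximal and positive. Since $g_2=-x_1z_1$, we have $y_2z_1=0$, and then $U_1>0$ forces $z_0>0$. Hence $g_1>0\geq g_2$ and $y_1=1$. Now $U_0=1-z_2\geq z_0>2z_0/3=U_1$, a contradiction. The case $x_0=0$, $x_2>0$ is the mirror image, since all terms containing $\eta$ vanish where they are used.

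\medskip\noindent\emph{Step 2: if $y_2=0$, then $\eta=0$ and $x_0=y_0=z_0=1$.}
Let $y_2=0$, and suppose first that $y_1>0$. Then $g_1\geq0$ and $g_1\geq g_2$.
\begin{itemize}
\item If $z_0=0$, then $g_1\geq0$ gives $z_2=0$, so $z_1=1$. Thus $U_0=1$, $U_1=0$ and $U_2\leq2/3$, so $x_0=1$. But then $g_2=1/2>0=g_1$, a contradiction.
\item If $z_0>0$, then $h_1,h_2\leq0$. From $h_2=y_1(x_0/2-x_2)$ we get $x_2>0$. From $h_1=x_2y_0/3$ we then get $y_0=0$, so $y_1=1$. Hence $U_0=1-z_2\geq z_0>U_1$ and $x_1=0$. Now $g_1\geq0$ gives $z_2=0$, so $U_2=0<U_0$. This contradicts $x_2>0$.
\end{itemize}
Therefore $y_0=1$. Step 1 gives $U_0\geq U_2$, which now reads
\begin{equation}\label{eq:third}
z_2+\eta z_0\leq z_1/3 .
\end{equation}
If $z_1>0$, then $U_1=z_0\leq1-z_1<U_2$, so $x_1=0$. By~\eqref{eq:third}, $g_2\geq x_0z_1/6>0$, which contradicts $y_0=1$. So $z_1=0$, and~\eqref{eq:third} gives $z_2=0$, $z_0=1$ and $\eta=0$. Finally, $g_1=x_1/3$ and $h_1=x_2/3$ must be at most $0$, so $x_0=1$.

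\medskip\noindent\emph{Step 3: proof of (a).}
Let $\eta=0$. By Step 2 and its mirror image, it remains to exclude the case $y_2>0$, $z_2>0$. In that case $g_2,h_2\geq0$, and since $x_0>0$,
\[
z_1\geq2z_2>0\qquad\text{and}\qquad y_1\geq2y_2>0 .
\]
Hence $g_1\geq0$, which forces $x_1>0$. Therefore
\[
z_0+y_2z_1\geq U_1\geq U_0\geq(1-y_2)(z_0+z_1),
\]
and rearranging gives $z_1\leq y_2(z_0+2z_1)<2y_2$. The mirror argument gives $y_1<2z_2$. Together,
\[
2z_2\leq z_1<2y_2\leq y_1<2z_2,
\]
which is impossible.

\medskip\noindent\emph{Step 4: proof of (b).}
Let $\eta>0$. Step 2 gives $y_2>0$, so $g_2\geq0$ and $z_1/2\geq z_2+\eta z_0$. As $z_0+z_1+z_2=1$, this forces $z_1>0$. Hence $h_1\geq0$, which forces $x_2>0$. If $z_0=0$, then $\eta$ disappears from all the expressions $U_k,g_k,h_k$. The profile would then be an equilibrium of $T_0$ with $y_2>0$, contrary to (a).\qed
\end{proof}

\subsection{Adding Players}

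A player who never wins is indifferent to everything, so each new player must be able to win somewhere. We use the cells with $a_1=a_2=2$. Player $3$ wins these cells whatever move he makes, so they can be taken from him without changing the incentives of players $1,2,3$. Lemma~\ref{lem:core}(b) lets us ensure that they are reached whenever a new player deviates.

Define games $G_n$ for $n\geq3$, starting with $G_3=T_0$. For $n\geq4$, call players $4,\dots,n$ the \emph{back players}. The winner is given by~\eqref{eq:table}, with two changes.
\begin{enumerate}
\item If $a_1=a_2=a_3=0$ and some back player deviates, player $2$ wins.
\item If $a_1=a_2=2$, the winner is chosen as follows.
\begin{itemize}
\item For $n=4$, player $4$ has moves $\{0,1\}$. Player $4$ wins if $a_4=0$, and player $3$ wins otherwise.
\item For $n=5$, players $4$ and $5$ have moves $\{0,1\}$. Let $j=4$ if $a_3=0$, and $j=5$ otherwise. Player $j$ wins if $a_j=0$, and the other back player wins otherwise.
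\item For $n\geq6$, the back players have the moves of $G_{n-3}$, and that game selects the winner among them.
\end{itemize}
\end{enumerate}

\begin{lem}[Uniqueness with Lotteries]\label{lem:Gn}
For every $n\geq3$, the only Nash equilibrium of $G_n$ is $(0,\dots,0)$.
\end{lem}
\begin{proof}
We use induction on $n$. The case $n=3$ is Lemma~\ref{lem:core}(a). Let $n\geq4$, fix an equilibrium, and let $\eta$ be the probability that some back player deviates. Every move of players $1$ and $2$ earns what it earns in $T_\eta$. Every move of player $3$ earns $\theta x_2y_2$ less than in $T_\eta$, where $\theta=\Pr(a_4=0)$ if $n=4$ and $\theta=1$ otherwise. This loss does not depend on his move, so $(x,y,z)$ is an equilibrium of $T_\eta$.

Suppose $\eta>0$. By Lemma~\ref{lem:core}(b), $x_2y_2>0$ and $0<z_0<1$. Back players win only when $a_1=a_2=2$. If $n=4$, complying raises the reward of player $4$ by $x_2y_2>0$. If $n=5$, complying raises the rewards of players $4$ and $5$ by $x_2y_2z_0>0$ and $x_2y_2(1-z_0)>0$, respectively. If $n\geq6$, the back players' rewards are $x_2y_2$ times those of $G_{n-3}$, so their strategies form an equilibrium of $G_{n-3}$ and the induction hypothesis applies. In every case all back players comply with probability one, contradicting $\eta>0$.

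Hence $\eta=0$, and Lemma~\ref{lem:core}(a) completes the proof.\qed
\end{proof}

\subsection{Removing the Lotteries}

Every lottery in $G_n$ is between two players who both deviate. They can therefore run it themselves, while each target action remains a single action.

\begin{thm}[Winner-Take-All Feasibility]\label{thm:wta}
For every $n\geq3$ there is a deterministic $n$-player winner-take-all game, with between two and seven actions per player, whose only Nash equilibrium is pure.
\end{thm}
\begin{proof}
The game $G_n$ consists of blocks of three players who use~\eqref{eq:table}, and at most two further players. The latter take part in no lottery and keep their two moves. Within each block, attach \emph{tickets} to the nonzero moves.
\begin{itemize}
\item Moves $1$ and $2$ of the first player carry a ternary digit $t\in\{0,1,2\}$.
\item Move $2$ of the second and third players carries a bit $b\in\{0,1\}$.
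\item Move $1$ of the second and third players carries a pair
\[
(b,t)\in\{(0,0),(0,1),(1,1),(1,2)\}.
\]
\end{itemize}
An action is either move $0$ or a nonzero move with a ticket. This gives $1+3+3=7$ actions to the first player and $1+2+4=7$ to each of the others.

Both participants of a fair lottery hold a bit, and both participants of a biased lottery hold a ternary digit. Replace each lottery by the following rule: the participant with the larger index wins if the two bits (respectively, digits) agree, and the other participant wins otherwise. The resulting game is deterministic and winner-take-all.

Each move has a distribution on its tickets under which the bit and the digit, where present, are each uniform. For the four pairs, take the probabilities $\frac13,\frac16,\frac16,\frac13$. Suppose player $i$ draws his ticket from this distribution. Whatever the other tickets are, he wins each lottery in which he participates with exactly its probability in $G_n$. He wins no other lottery in either game.

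Now let $\sigma$ be an equilibrium of the deterministic game, with expected rewards $v_i$. Let $\bar\sigma$ be the induced mixed profile of moves, and let $u_i$ be the reward function of player $i$ in $G_n$. By the previous paragraph, player $i$ can obtain $u_i(k,\bar\sigma_{-i})$ for every move $k$. Thus
\[
v_i\ \geq\ \max_k u_i(k,\bar\sigma_{-i})\ \geq\ u_i(\bar\sigma).
\]
Both $\sum_iv_i$ and $\sum_iu_i(\bar\sigma)$ equal $1$, so all these inequalities are equalities. Hence $\bar\sigma$ is an equilibrium of $G_n$, and it is $(0,\dots,0)$ by Lemma~\ref{lem:Gn}. Move $0$ has no ticket, so $\sigma$ is this pure profile.\qed
\end{proof}

For $n=3$, the tables~\eqref{eq:table} and the ticket rule give an explicit $7\times7\times7$ counterexample to the conjecture of~\cite{bfhs}.

\section{Game Changer on General Menus}

One more building block is needed, for lists whose lowest prize occurs only once.

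\begin{lem}[Three Distinct Prizes]\label{lem:three}
If $w\in\mathbb{R}^3$ has distinct coordinates, there is a $2\times2\times2$ game with values in $\Pi(w)$ whose only Nash equilibrium is pure.
\end{lem}
\begin{proof}
After a positive affine transformation, the prizes are $1,s,0$ with $0<s<1$. In the following game, player $2$ chooses the row and player $3$ the column.
\[
\begin{array}{c|cc}
a_1=0&0&1\\\hline
0&\;(1,s,0)\;&\;(s,1,0)\;\\
1&(1,s,0)&(s,0,1)
\end{array}
\qquad\qquad
\begin{array}{c|cc}
a_1=1&0&1\\\hline
0&\;(1,0,s)\;&\;(1,s,0)\;\\
1&(0,s,1)&(0,s,1)
\end{array}
\]
Fix an equilibrium in which the players deviate with probabilities $x,y,z$. Their gains from deviating are
\begin{align*}
d_1&=(1-s)(1-y)z-y(1-z)-syz,\\
d_2&=sx(1-z)-(1-x)z,\\
d_3&=(1-x)y-sx(1-y).
\end{align*}
If $x=0<y$, then $d_3>0$, so $z=1$ and $d_2<0$, a contradiction. If $y=0<z$, then $d_1>0$, so $x=1$ and $d_3<0$, a contradiction. If $z=0<x$, then $d_2>0$, so $y=1$ and $d_1<0$, a contradiction. Hence $x,y,z$ are all zero or all positive.

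If they are all positive, then $d_1,d_2,d_3\geq0$. In turn, $d_1\geq0$ gives $y<1$, $d_3\geq0$ gives $x<1$, and $d_2\geq0$ gives $z<1$. All sides of the inequalities
\begin{gather*}
(1-s)(1-y)z\geq y(1-z),\qquad sx(1-z)\geq(1-x)z,\\
(1-x)y\geq sx(1-y)
\end{gather*}
are therefore positive. Multiplying them yields $1-s\geq1$, a contradiction.\qed
\end{proof}

\begin{thm}[Fixed-Budget Feasibility]\label{thm:main}
Let $n\geq2$, suppose every player has at least seven actions, and let $\SOL\in\{\pNE,\NE\}$. A menu is feasible for $\SOL$ if and only if it is not degenerate.
\end{thm}
\begin{proof}
Necessity is Proposition~\ref{prop:nec}. For sufficiency, we construct a game with between two and seven actions per player whose only Nash equilibrium is the target. Any further actions are made copies of a deviating action. Merging copies maps equilibria to equilibria, so the target remains the only one. Let $W$ be a menu that is not degenerate.

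\medskip\noindent\emph{Case 1: some $w\in W$ has at least two coordinates below its maximum.}
Let $\mu=\min_iw_i$. We choose a set $C$ of players, containing every $i$ with $w_i=\mu$, and a \emph{core game} that permutes the prizes $(w_i)_{i\in C}$ among them.
\begin{itemize}
\item If $\mu$ occurs at least twice, add one player with a larger prize. Then $|C|\geq3$, and the core game is a positive affine image of the game in Theorem~\ref{thm:wta}.
\item If $\mu$ occurs once, some prize lies strictly between $\mu$ and the maximum. Add one player with such a prize and one with the maximum, and use Lemma~\ref{lem:three}.
\end{itemize}
Fix $j\in C$ with $w_j=\mu$. If all players outside $C$ comply, each of them receives $w_i$, and the players of $C$ play the core game. Otherwise, let $i$ be the smallest index of a deviator outside $C$. The reward vector is then $w$ with coordinates $i$ and $j$ exchanged. This game has values in $\Pi(w)\subseteq W$.

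A player $i\notin C$ who complies always receives $w_i>\mu$. If all earlier players outside $C$ comply, deviating earns him $\mu$. By induction on $i$, all players outside $C$ comply in every equilibrium. The players of $C$ then face the core game, so they comply as well.

\medskip\noindent\emph{Case 2: every vector of $W$ is a permutation of some $(h,\dots,h,\ell)$ with $h\geq\ell$.}
As $W$ is not degenerate, it contains two different such lists, $w=(h,\dots,h,\ell)$ and $(h',\dots,h',\ell')$. Their sums agree, so we may assume $\ell'<\ell\leq h<h'$. Pay $w$ at the target. At any other profile, pay $\ell'$ to the deviator with the smallest index and $h'$ to everyone else. If players $1,\dots,i-1$ comply, player $i$ earns $\ell'$ by deviating and at least $\ell$ by complying. By induction on $i$, everyone complies in every equilibrium.\qed
\end{proof}

For example, with at least seven actions each, $k$ identical prizes among $n$ players suffice exactly when $1\leq k\leq n-2$. An organizer of three or more players can thus control the outcome by naming one winner, but not by naming one loser. For $n=2$ and $\Omega=-\Omega$, the menu $W(\Omega,0)$ is degenerate exactly when $|\Omega|\leq2$, which agrees with the condition of~\cite{han}.

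\subsection{Other Solution Concepts}

In two-player zero-sum games, a pure profile is the unique $\NE$ if and only if it is the unique $\CE$ or $\CCE$~\cite{han}. With more players, even the required number of reward levels depends on the concept. We use the following result of Viossat~\cite[Lemma~3]{viossat}: if a finite game has a unique correlated equilibrium, then it is a quasi-strict Nash equilibrium. In particular, it is strict if it is pure.

\begin{cor}[Number of Reward Levels]\label{cor:levels}
Suppose every player has at least seven actions. The least size of a set $\Omega$ for which $W(\Omega,0)$ is feasible for $\SOL$ is as follows.
\[
\begin{array}{c|cc}
&\quad\SOL\in\{\pNE,\NE\}\quad&\quad\SOL\in\{\sNE,\sDSE,\CE,\CCE\}\quad\\\hline
n=2\;&3&3\\
n\geq3\;&2&3
\end{array}
\]
\end{cor}
\begin{proof}
Three levels always suffice. Let $\delta_i(\ac)$ be $1$ if player $i$ deviates and $0$ otherwise, and set $\RR_i=\delta_{i+1}-\delta_i$ with indices modulo $n$. This game is zero-sum, has rewards in $\{-1,0,1\}$, and makes every deviation cost exactly $1$. The target is therefore an $\sDSE$ and the only $\CCE$, hence the only solution under all six concepts.

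If $|\Omega|\leq2$, the sum determines how many players receive each level. So $W(\Omega,0)$ is empty or of the form $\Pi(w)$. In a game with values in $\Pi(w)$, a player with the lowest prize at $\Ad$ cannot lose by deviating, so $\Ad$ is not strict. This excludes $\sNE$ and $\sDSE$. Viossat's result excludes $\CE$, and also $\CCE$, because a unique $\CCE$ is a unique $\CE$.

For $\pNE$ and $\NE$, the menu $\Pi(w)$ is degenerate if $n=2$ or $|\Omega|=1$. If $n\geq3$ and $\Omega=\{-1,n-1\}$, then $W(\Omega,0)=\Pi(n-1,-1,\dots,-1)$ is not degenerate. Theorem~\ref{thm:main} gives the remaining entries.\qed
\end{proof}

\begin{rmk}
Some assumption on the number of actions is needed in Theorem~\ref{thm:main}, by the $2\times2\times2$ result of~\cite{bfhs}. We do not know whether seven is the least possible number. The proof uses more than two actions only when it invokes Theorem~\ref{thm:wta}. Our results concern feasibility, and leave open the problem of finding the feasible game closest to a given one.
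\end{rmk}

\end{document}
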